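# Tight Approximations for Min-Max Reordering Buffer Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the offline reordering buffer problem with a min-max objective. A sequence of $n$ colored elements passes through a buffer of size $k$, which can permute them. The output consists of maximal monochromatic blocks. The goal is to minimize the largest number of blocks of any one color.

Earlier work minimizes the total number of blocks, possibly with weights. The unweighted total has a constant-factor approximation. These guarantees allow one color to be fragmented for the benefit of the others.

We determine the approximability of the min-max objective up to constant factors, assuming P ≠ NP. We give a deterministic $O(\log m/\log\log m)$-approximation, where $m=\min\{k,\log n\}$, which also handles a separate quota for each color. We show that it is NP-hard to approximate the problem within $\Omega(\log k/\log\log k)$ for every sufficiently large fixed $k$, and within $\Omega(\log\log n/\log\log\log n)$ when $k$ is part of the input. If the algorithm may use a buffer of size $(1+\epsilon)k$, for a small fixed $\epsilon>0$, the best ratio is $\Theta(1/\epsilon)$.

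## 1 Introduction

In the reordering buffer problem of Räcke, Sohler and Westermann [17], $n$ colored elements arrive one at a time at a buffer of size $k$. Whenever the buffer overflows, one of its elements must be output. A *color block* is a maximal run of equally colored elements in the output. The usual goal is to minimize $\sum_c w_cN_c$, where $N_c$ is the number of blocks of color $c$ and $w_c$ is its weight.

This problem is NP-hard [4, 7]. For unit weights, Avigdor-Elgrabli and Rabani [5] gave an $O(1)$-approximation. Im and Moseley [12] gave a second one by viewing the problem as a covering problem. For arbitrary weights they gave an $O(\log\log k\gamma)$-approximation, where $\gamma$ is the ratio of the largest to the smallest weight. They later improved this to $O(\log\log\log k\gamma)$ [13].

Much of the weighted analysis in [12] is carried out one color at a time. Lemmas 3.5 and 3.6 of that paper, for instance, compare the algorithm's cost on color $c$ with the cost of a linear program on the same color. Only one of the six scheduling rules charges one color to another, and only two are analyzed in expectation. This suggests asking for a guarantee that holds for every color in a single schedule. *If color $c$ can be served in $q_c$ blocks, for all $c$ simultaneously, how close to these quotas can an efficient algorithm come?*

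The question matters when colors are customers and blocks are separate deliveries. Equal quotas give the *min-max* problem of minimizing $\max_c N_c$. To our knowledge, neither version has been studied for reordering buffers.

**Results:** Logarithms are to base 2, and $m:=\max\{16,\min\{k,\log n\}\}$. Our algorithm competes even with distributions over schedules.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that, given quotas $q_c\ge1$, does one of the following.*

- *It finds a schedule with $N_c=O(\log m/\log\log m)\cdot q_c$ for every color $c$.*
- *It certifies that no distribution over schedules has $\mathbb E[N_c]\le q_c$ for every $c$.*

*In particular, the min-max problem has an $O(\log m/\log\log m)$-approximation. If the schedule found may use a buffer of size $\lfloor(1+\epsilon)k\rfloor$, where $0<\epsilon\le1$, the factor can be replaced by $O(1/\epsilon)$.*

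Our main result is that the dependence on each of $k$, $n$ and $\epsilon$ is optimal.

**Theorem 1.2.** *There is a constant $\kappa>0$ such that, unless P = NP, the min-max problem has no polynomial-time algorithm with*

*(a) ratio $\kappa\log k/\log\log k$, for any sufficiently large fixed buffer size $k$;*

*(b) ratio $\kappa\log\log n/\log\log\log n$ for all large $n$, when $k$ is part of the input;*

*(c) ratio $\kappa/\epsilon$ against the optimum for buffer size $k$, when $k$ is part of the input and the algorithm may use buffer size $\lfloor(1+\epsilon)k\rfloor$, for any sufficiently small fixed $\epsilon>0$.*

For fixed $k$, the weighted total can be minimized exactly by dynamic programming over buffer contents. Part (a) therefore separates the two objectives sharply. The next theorem needs no complexity assumption.

**Theorem 1.3.** *For all integers $d\ge16$ and $k\ge d^{2d}$, there is an instance with buffer size $k$ and at most $k\cdot2^{d^{O(d)}}$ elements with two properties. Some distribution over schedules has $\mathbb E[N_c]\le2$ for every color. Every schedule has $N_c\ge d/2$ for some color.*

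With $k=d^{2d}$, this shows that the factor $O(\log m/\log\log m)$ in Theorem 1.1 cannot be improved against distributions, even with unlimited computation. In particular, per-color bounds in expectation cannot be turned into worst-case bounds at a constant loss.

**Other Related Work:** Online algorithms for the weighted total have competitive ratio $O(\log k/\log\log k)$ [6] and, for polynomially bounded $\gamma$, $O(\sqrt{\log k})$ [2]. They give no bound of our kind for individual colors. Chan et al. [7] gave an $O(1/\epsilon)$-approximation for the total using a buffer of size $(2+\epsilon)k$. Chiplunkar et al. [8] introduced a min-max objective for online paging.

Our algorithm builds on the covering view and the sampling of [12]. Our lower bounds draw on several earlier ideas:

- Geometrically growing batches appear in the buffer lower bounds of [1, 2].
- The trees of Section 4 resemble the path-and-sibling hypergraphs of Pach, Tardos and Tóth [16].
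- Unfolding an adversary's strategy into an offline instance is the method of Krawczyk and Walczak [14].
- Chuzhoy and Naor [9] used recursively nested intervals to prove hardness of machine minimization.
- For constant $d$, a statement like Lemma 4.1 follows from work of Guruswami and Lee [11]. We need $d$ to grow, so we give a direct proof, using long codes and an agreement test in the style of Feige [10].

## 2 Preliminaries

We use the timing convention of [12]. Element $e_t$ arrives at time $t\in[n]$. A schedule with buffer size $k$ outputs one element at each time $k+1,\dots,k+n$, never before that element arrives. Thus, for every $t\le n$, at most $k$ of $e_1,\dots,e_t$ have not been output by time $t$. We may assume that each color is output in order of arrival.

For $t\in\{0,\dots,n\}$, let $A_c(t)$ be the number of elements of color $c$ among $e_1,\dots,e_t$. Let $U_c(t)=t-A_c(t)$. Define

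$$\operatorname{dist}_c(s,t)=\max\{A_c(t)-A_c(s),\ U_c(s)-U_c(t)\}.$$

For $s\le t$, this counts the arrivals of color $c$ in $(s,t]$. For $s\ge t$, it counts the arrivals of other colors in $(t,s]$. Hence every set $\{s:\operatorname{dist}_c(s,t)<y\}$ is an interval of times. We write $\operatorname{dist}_c(X,t)=\min_{s\in X}\operatorname{dist}_c(s,t)$.

Consider sets $X_c\subseteq\{0,\dots,n\}$, one per color, each containing $0$. We call their members *checkpoints*. The family is *$k$-feasible* if $\operatorname{dist}_c(X_c,n)=0$ for all $c$, and

$$\sum_c\operatorname{dist}_c(X_c,t)\le k\qquad\text{for all }t\in[n].$$

The next lemma is an exact form of the covering view in [12, Section 4.2].

**Lemma 2.1.** *(a) Every schedule with buffer size $k$ yields a $k$-feasible family with $|X_c\setminus\{0\}|\le N_c$ for all $c$.*

*(b) Every $k$-feasible family yields, in polynomial time, a schedule with buffer size $k$ and $N_c\le|X_c\setminus\{0\}|$ for all $c$.*

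*Proof.* (a) Within a block of color $c$, the $j$-th element of that color is output at time $j+o$, for a constant $o\ge0$. Give the block the checkpoint $s=\max\{s'\le n:U_c(s')\le o\}$. If the $j$-th element lies in the block and arrives at time $t'$, then $U_c(t')=t'-j\le o$. So $t'\le s$, and hence $j\le A_c(s)$. In particular, the checkpoint of the last block is at distance $0$ from $n$.

Fix $t\le n$, and suppose that $j$ elements of color $c$ have been output by time $t$. We claim that $\operatorname{dist}_c(X_c,t)\le A_c(t)-j$. If $j=0$, use the checkpoint $0$. Otherwise take the block containing the $j$-th element. Its checkpoint satisfies $A_c(s)\ge j$ and $U_c(s)\le o\le t-j$, which gives the claim. The quantities $A_c(t)-j$ sum to at most $k$ over all colors.

(b) Continue the current color as long as an element of it is available. Suppose a new block must start at time $t$, and let $j_c$ be the number of elements of color $c$ output so far.

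If $t\le n$, then $\sum_c(A_c(t)-j_c)=k+1$. So some $c$ and $s\in X_c$ satisfy $\operatorname{dist}_c(s,t)<A_c(t)-j_c$. This means that

$$j_c<A_c(s)\quad\text{and}\quad U_c(s)\le t-j_c-1.$$

Start color $c$ and charge the block to $s$. For $j_c<j\le A_c(s)$, the $j$-th element of color $c$ arrives by time $j+U_c(s)\le t+(j-j_c-1)$, which is when the block needs it.

If $t>n$, start any unfinished color $c$ and charge the block to a checkpoint $s$ with $A_c(s)=A_c(n)$. All elements have arrived by then.

In both cases $j_c<A_c(s)$ before the block and $j_c\ge A_c(s)$ after it. So $s\neq0$, and $s$ is never charged again. □

### 2.1 Linear Programming Formulation

Lemma 2.1 leads to a relaxation in the style of facility location. The variable $x_{c,s}$ indicates that $s\in X_c$. The variable $z_{c,t,s}$ indicates that $s$ is the checkpoint of color $c$ used at time $t$. We write $F_c(t):=\sum_s z_{c,t,s}\operatorname{dist}_c(s,t)$.

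$$
\text{(LP)}\qquad
\begin{aligned}
&x_{c,0}=1,\qquad \textstyle\sum_{s\ge1}x_{c,s}\le q_c&&\forall c\\
&\textstyle\sum_s z_{c,t,s}=1&&\forall c,t\\
&0\le z_{c,t,s}\le x_{c,s}&&\forall c,t,s\\
&\textstyle\sum_cF_c(t)\le k&&\forall t
\end{aligned}
$$

By Lemma 2.1(a) and convexity, LP is feasible whenever some distribution over schedules has $\mathbb E[N_c]\le q_c$ for all $c$. We regard $z_{c,t}$ as a probability distribution on times $s$.

### 2.2 Useful Lemmas and Sampling

Fix a solution to LP and a color $c$. Lay out half-open segments of lengths $x_{c,0},\dots,x_{c,n}$ consecutively on the real line, starting at $0$. For $0<h<1$ and $\alpha\in[0,h)$, let $Q_c(h,\alpha)$ be the set of times whose segment meets $\alpha+h\mathbb Z$. This set contains $0$ and has $O(q_c/h)$ members.

**Lemma 2.2.** *Let $Q=Q_c(h,\alpha)$ and $t\in[n]$.*

*(a) Under $z_{c,t}$, the event $\operatorname{dist}_c(s,t)\ge\operatorname{dist}_c(Q,t)$ has probability at least $1-h$. Hence $\operatorname{dist}_c(Q,t)\le F_c(t)/(1-h)$.*

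*(b) If $\alpha$ is uniform in $[0,h)$, then $\mathbb E[\operatorname{dist}_c(Q,t)]\le F_c(t)$.*

*Proof.* Let $I_y=\{s:\operatorname{dist}_c(s,t)<y\}$. The segments of $I_y$ form a half-open interval of length at least $z_{c,t}(I_y)$.

For $y=\operatorname{dist}_c(Q,t)$, this interval misses $\alpha+h\mathbb Z$, so it is shorter than $h$. This proves (a).

For uniform $\alpha$, the interval meets $\alpha+h\mathbb Z$ with probability at least $z_{c,t}(I_y)$. Therefore $\mathbb E[\operatorname{dist}_c(Q,t)]\le\sum_{y\ge1}(1-z_{c,t}(I_y))=F_c(t)$. □

The last statement of Theorem 1.1 already follows. Take $X_c=Q_c(\epsilon/(1+\epsilon),0)\cup\{n\}$. By Lemma 2.2(a) the distances at each time sum to an integer that is at most $(1+\epsilon)k$, and Lemma 2.1(b) applies.

## 3 Meeting Color Quotas

In this section we prove the rest of Theorem 1.1. We assume $k<n$, since otherwise one block per color suffices.

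### 3.1 Algorithm and Analysis Overview and Intuition

We would like $\operatorname{dist}_c(X_c,t)\le F_c(t)$ for every color and time. Sampling with spacing about $1/R$ misses this goal by a factor of $1+O(1/R)$. It misses only when much of $z_{c,t}$ lies at nearly the same distance from $t$. In that case a coarse sample already contains a point at about that distance. We call the points of the coarse sample *anchors*.

Around each anchor we add a *ladder* of checkpoints at distances $1,R,R^2,\dots$. Some rung is closer to $t$ than the anchor by a $1/R$ fraction, which recovers the loss. The cost is $O(R+\log_Rk)$ per unit of quota.

To obtain the bound in terms of $n$, we replace all short rungs by one random rung. Colors at small distance then meet the goal in expectation, and their sum is concentrated.

### 3.2 Algorithm

Set

$$R=\lceil\sqrt{\log m}\,\rceil,\qquad L=\lfloor\log 2k\rfloor+1,\qquad \eta=\frac1{5R+2L},\qquad \theta=\max\Big\{1,\Big\lfloor\frac{\eta^2k}{16\lceil\log 2n\rceil}\Big\rfloor\Big\}.$$

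For a time $a$ and an integer $\lambda\ge1$, the *$\lambda$-rungs* of $a$ for color $c$ are the following two times, when they exist:

- the first $s\ge a$ with $A_c(s)=A_c(a)+\lambda$;
- the last $s\le a$ with $U_c(s)=U_c(a)-\lambda$.

If $\lambda\le\operatorname{dist}_c(a,t)$, then one of these lies between $a$ and $t$ and satisfies

$$\operatorname{dist}_c(s,t)=\operatorname{dist}_c(a,t)-\lambda.\tag{3.1}$$

**Algorithm: Ladder.** Solve LP, and stop if it is infeasible. Otherwise form each $X_c$, independently over colors, by the following rules. Then apply Lemma 2.1(b).

**Rule (i)** Add $n$ and all of $Q_c(1/(4R),0)$.

**Rule (ii)** Choose $\alpha_c$ uniformly from $[0,1/2)$. Add the anchors $Y_c=Q_c(1/2,\alpha_c)$.

**Rule (iii)** Add the $\lambda$-rungs of every anchor, for all $\lambda\in\{\theta,\theta R,\theta R^2,\dots\}$ with $\lambda\le2k$.

**Rule (iv)** Choose $j_c$ uniformly from $\{0,\dots,L-1\}$. Add the $2^{j_c}$-rungs of every anchor.

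### 3.3 Analysis

**Lemma 3.1.** *For every outcome of the random choices, $|X_c|=O(\log m/\log\log m)\cdot q_c$.*

*Proof.* Rule (i) adds $O(Rq_c)$ checkpoints. There are $O(q_c)$ anchors, each with $O(1+\log_R(2k/\theta))$ rungs. Since $k<n$, we have $1/\eta=O(\log n)$. So $2k/\theta\le\min\{2k,O(\log^3n)\}\le m^{O(1)}$. Finally, $\log R=\Omega(\log\log m)$. □

Write $\rho_c(t)=\operatorname{dist}_c(X_c,t)$ and $\delta_c(t)=\operatorname{dist}_c(Y_c,t)$. We omit $c$ and $t$ when they are fixed. By Lemma 2.2(a),

$$\rho\le\delta\le2F\le2k.\tag{3.2}$$

**Lemma 3.2.** *If $\delta_c(t)\ge\theta$, then $\rho_c(t)\le(1-\eta)F_c(t)$.*

*Proof.* Rule (iii) uses some $\lambda\in(\delta/R,\delta]$. Applying (3.1) to the nearest anchor gives $\delta-\rho\ge\delta/R\ge\rho/R$.

By Lemma 2.2(a), a time drawn from $z_{c,t}$ is at distance at least $\rho$ with probability at least $1-1/(4R)$. It is at distance at least $\delta$ with probability at least $1/2$. Therefore

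$$F\ge\Big(1-\frac1{4R}\Big)\rho+\frac{\delta-\rho}2\ge\Big(1+\frac1{4R}\Big)\rho.$$

The lemma follows because $\eta\le1/(4R+1)$. □

**Lemma 3.3.** *For all $c$ and $t$, $\mathbb E[\rho_c(t)]\le(1-\eta)F_c(t)$.*

*Proof.* Condition on $\alpha_c$. If $\delta\ge1$, then $2^{j_c}\in(\delta/2,\delta]$ with probability $1/L$, by (3.2). In that event $\rho\le\delta/2$ by (3.1). Thus $\mathbb E[\rho]\le(1-\frac1{2L})\mathbb E[\delta]$, and Lemma 2.2(b) completes the proof. □

*Proof of [Theorem 1.1].* It remains to make the family $k$-feasible. Rule (i) gives $\rho_c(n)=0$. If $\theta=1$, then Lemma 3.2 and (3.2) give $\rho_c(t)\le F_c(t)$ for every outcome, and we are done.

Suppose $\theta>1$. Define

$$Z_c(t)=\begin{cases}\rho_c(t)&\text{if }F_c(t)<2\theta,\\(1-\eta)F_c(t)&\text{otherwise.}\end{cases}$$

We always have $\rho_c(t)\le Z_c(t)$. Indeed, in the second case either Lemma 3.2 applies or $\rho\le\delta<\theta\le F/2$. By Lemma 3.3, $\mathbb E[Z_c(t)]\le(1-\eta)F_c(t)$. By (3.2), $Z_c(t)$ is either constant or lies in $[0,4\theta]$.

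Put $\beta=\eta/(8\theta)$. Since $e^y\le1+(1+\eta/2)y$ for $0\le y\le\eta/2$, both cases give

$$\mathbb E\big[e^{\beta Z_c(t)}\big]\le\exp\big(\beta(1+\eta/2)(1-\eta)F_c(t)\big).$$

By independence over colors and the last constraint of LP,

$$\mathbb E\Big[\exp\Big(\beta\Big(\sum_cZ_c(t)-k\Big)\Big)\Big]\le e^{-\beta\eta k/2}=e^{-\eta^2k/(16\theta)}\le\frac1{2n}.$$

Let $\Phi$ be the sum of these exponentials over $t\in[n]$. Then $\mathbb E[\Phi]\le1/2$, and $\Phi<1$ implies $k$-feasibility.

Each color has $O(nL)$ distinct outcomes, with computable probabilities, and each term of $\Phi$ is a product over colors. So the method of conditional expectations, with polynomially many bits of precision, finds an outcome with $\Phi<1$. Lemmas 3.1 and 2.1(b) give the schedule.

For the min-max problem, use the least integer $q\in[n]$ for which LP is feasible with all $q_c=q$. □

## 4 Hardness of Approximation

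In this section we prove Theorems 1.2 and 1.3. We first introduce an intermediate problem and then embed it in a buffer.

### 4.1 Test Systems

A *test system* with parameters $d$ and $r$ consists of a set $V$ of variables and a set of tests. A *test* is a tuple $T=(i;v_1,\dots,v_r)$ with $i\in[d]$ and $v_h\in V$. The $v_h$ need not be distinct. The *score* of an assignment $\chi:V\to[d]$ on $T$ is

$$\operatorname{score}_T(\chi)=|\{h:\chi(v_h)=i\}|.$$

The system is *unavoidable* if every assignment scores $r$ on some test. Its *degree* $\Delta$ is the largest number of tests containing one variable. Throughout, $d\ge16$.

**Lemma 4.1.** *Given $d$ and a 3SAT formula of size $N$, one can construct a test system with $r\le d^{O(1)}$ and $\Delta\le2^{d^{O(1)}}$, in time $N^{O(1)}2^{d^{O(1)}}$, such that:*

*(a) if the formula is satisfiable, some assignment scores at most $12r/d$ on every test;*

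*(b) if it is not, the system is unavoidable.*

The proof is in Section 4.4.1.

**Lemma 4.2.** *Given $k\ge d^{2d}$ and a test system with $r\le d^{O(1)}$ and $\Delta\le2^{d^{O(1)}}$, one can construct a sequence of at most $|V|\,k\,2^{d^{O(d)}}$ elements, in time polynomial in this bound. Each color either has a single element or belongs to a test, and the following hold.*

*(a) For every assignment $\chi$ there is a schedule with buffer size $k$ in which every color belonging to a test $T$ has at most $r+d\cdot\operatorname{score}_T(\chi)$ blocks.*

*(b) If the system is unavoidable, every schedule with buffer size at most $(1+\frac1{4d})k$ has a color with at least $rd/2$ blocks.*

### 4.2 Overview of Construction and Analysis

A *job* delivers elements of one color in $d$ batches of rapidly growing size. Each batch is followed by a long *window*. Outputting the color after every batch takes about $d$ blocks. If the color is skipped in some window, almost all elements that the job has delivered so far stay in the buffer throughout that window.

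We place further jobs inside every window, so that the jobs form a tree. A schedule that skips a window of every job determines a path in this tree along which the buffer overflows.

On the other hand, cut the paths into $d$ *phases* of equal volume. It is enough to serve all jobs of one phase promptly, and to serve every other job only at its end. A tree therefore acts as a variable whose value is a phase. A test is enforced by giving a common color to $r$ jobs from the trees of its variables.

The batches grow by a factor of $4d$, so the construction needs $k=d^{\Theta(d)}$. This is the source of the ratio $\log k/\log\log k$.

### 4.3 Construction

Set $p_0=0$ and $p_j=(4d)^j$ for $j\in[d]$. Let

$$P=p_d,\qquad W=8P,\qquad k_0=(d-1)W+2P=(d-\tfrac34)W,\qquad u=\lfloor k/k_0\rfloor.$$

For $d\ge16$ we have $8dk_0\le64d^2(4d)^d\le d^{2d}$, so $u\ge8d$.

**Windows and jobs.** Each variable has a rooted tree whose levels alternate between windows and jobs. The root is a window of *volume* $0$. A window may have any number of jobs as children. A job has exactly $d$ windows as children. If the job's parent is $w$, then its $j$-th window has volume $\operatorname{vol}(w)+p_j$.

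The *phase* of a window $w$ is $1+\lfloor\operatorname{vol}(w)/W\rfloor$. The phase of a job is that of its parent. Since $P<W$, the phase rises by at most one from a window to its grandchild. An *entry window* is a root, or a window whose phase exceeds that of its grandparent.

**Growing the trees.** The following procedure takes $r$ windows of a common phase $i\le d$, not necessarily distinct.

> **Spawn**$(w_1,\dots,w_r)$
>
> 1. Create a new color $c$.
> 2. For each $h\in[r]$, attach to $w_h$ a new job $J_h$ of color $c$, with its $d$ windows.
> 3. For each $h\in[r]$ and each window $w$ of $J_h$ that has phase $i$, call Spawn$(w_1,\dots,w_{h-1},w,w_{h+1},\dots,w_r)$.

Start with the roots and perform rounds $i=1,\dots,d$. In round $i$, consider each test $T=(i;v_1,\dots,v_r)$. Call Spawn on every tuple in which, for each $h$, $w_h$ is an entry window of phase $i$ in the tree of $v_h$. All such windows exist before round $i$ begins.

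The colors created by these calls and their recursive calls *belong to* $T$. Each such color has $r$ jobs of phase $i$, the $h$-th of which lies in the tree of $v_h$. None of these jobs is a descendant of another.

**The sequence.** Define sequences recursively.

- For a window $w$, $\operatorname{seq}(w)$ consists of $2k$ *fillers*, each of a new color, followed by $\operatorname{seq}(J)$ for the children $J$ of $w$ in any order.
- For a job $J$ with windows $w_1,\dots,w_d$, $\operatorname{seq}(J)$ has $d$ parts. Part $j$ is a *batch* of $u(p_j-p_{j-1})$ elements of the job's color, followed by $\operatorname{seq}(w_j)$.

The input is the concatenation of the sequences of the roots. We identify a subsequence with its interval of arrival times. The interval occupied by part $j$ is the *span* of $w_j$. A non-root window has the color of its job. The $rd$ windows of one color have disjoint spans.

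### 4.4 Analysis

We prove Lemma 4.2 through three claims.

**Claim 4.3.** *Each tree has at most $2^{d^{O(d)}}$ windows.*

*Proof.* In round $i$, the total volume of the arguments of Spawn lies in $[r(i-1)W,riW)$. It is an integer and increases with each recursive call, so the recursion has depth at most $rW$. Each call creates $rd$ windows and makes at most $rd$ calls. A top-level call therefore creates at most $\Gamma=(2rd)^{rW}$ windows.

Let $M_i$ be the largest number of windows in a tree after round $i$. Then $M_0=1$ and

$$M_i\le M_{i-1}+\Delta M_{i-1}^r\Gamma\le(1+\Delta)\Gamma M_{i-1}^r.$$

Hence $\log M_d\le d\,r^d\log((1+\Delta)\Gamma)=d^{O(d)}$. □

Each window accounts for at most $2k+uP\le3k$ elements. This gives the bounds on size and running time.

**Claim 4.4.** *Part (a) of Lemma 4.2 holds.*

*Proof.* Call a job in the tree of $v$ *active* if its phase is $\chi(v)$. Besides $0$, use the following checkpoints:

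- for a filler, its arrival time;
- for every job $J$, the last time of $\operatorname{seq}(J)$;
- for every active job, also the last time of each batch.

A color belonging to $T$ has $\operatorname{score}_T(\chi)$ active jobs. So it has at most $r+d\cdot\operatorname{score}_T(\chi)$ nonzero checkpoints. Every color is at distance $0$ from time $n$. By Lemma 2.1(b), it remains to bound the total distance at each time $t$.

A color has distance $0$ unless $t\in\operatorname{seq}(J)$ for one of its jobs $J$. The jobs whose sequences contain $t$, if there are any, form a path $J_1,\dots,J_g$ down the tree of some variable $v$. The last job contributes at most $uP$.

For $h<g$, let $j_h$ be the index of the window of $J_h$ on this path. Then $J_h$ contributes at most $up_{j_h}$, and it contributes $0$ if it is active. The partial sums of the $p_{j_h}$ are the volumes of the windows on the path. All are below $dW$, since $J_g$ has phase at most $d$.

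Among $J_1,\dots,J_{g-1}$, the jobs of phase below $\chi(v)$ form a prefix. Their values $p_{j_h}$ sum to at most $(\chi(v)-1)W+P$. The jobs of phase above $\chi(v)$ form a suffix that starts at volume at least $\chi(v)W$. Their values sum to at most $(d-\chi(v))W$. The total distance is thus at most $u((d-1)W+2P)=uk_0\le k$. □

**Claim 4.5.** *Part (b) of Lemma 4.2 holds.*

*Proof.* Suppose a schedule with buffer size $k'\le(1+\frac1{4d})k$ has fewer than $rd/2$ blocks of each color. Call a non-root window *skipped* if no element of its color is output during its span.

A block cannot occupy the whole span of a window of its color. If it did, the $2k>k'$ fillers arriving in that span would all remain in the buffer. So a block meets at most two of the $rd$ spans of its color. It follows that every non-filler color has a skipped window.

Call a window $w$ *clean* if all non-root windows on the path from the root to $w$, including $w$, are skipped. Roots are clean. Let $\ell(v)$ be the largest phase of a clean window in the tree of $v$.

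We first show that $\ell(v)\le d$. Let $w$ be clean, and consider the first time of $\operatorname{seq}(w)$. The batches of all non-root windows on the path to $w$ have arrived, and none of their elements has been output. Since $p_j-p_{j-1}\ge(1-\frac1{4d})p_j$, the buffer holds at least $u(1-\frac1{4d})\operatorname{vol}(w)$ elements. If $\operatorname{vol}(w)\ge dW$, this is at least

$$u(d-\tfrac14)W>\Big(1+\frac1{2d}\Big)uk_0\ge\Big(1+\frac1{4d}\Big)\Big(1+\frac1{8d}\Big)uk_0\ge\Big(1+\frac1{4d}\Big)(u+1)k_0>k',$$

which is impossible.

Thus $\ell$ is an assignment $V\to[d]$. By unavoidability, some test $(i;v_1,\dots,v_r)$ has $\ell(v_h)=i$ for all $h$. The tree of each $v_h$ contains a clean window of phase $i$. The first window of phase $i$ on the path to it is a clean entry window. So Spawn is called on some tuple $(w_1,\dots,w_r)$ of clean windows of phase $i$, with each $w_h$ in the tree of $v_h$.

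Among all such calls, choose one whose arguments have the largest total volume. The color it creates has a skipped window $w$, say in job $J_h$. Since $w_h$ is clean, so is $w$. Since $\ell(v_h)=i$, the phase of $w$ is $i$. Hence Spawn is also called with $w$ in place of $w_h$, contradicting maximality. □

This proves Lemma 4.2. We now derive the theorems.

*Proof of [Theorem 1.3].* Take $r=1$, a single variable $v$, and the $d$ tests $(i;v)$ for $i\in[d]$. This system is unavoidable, so every schedule has a color with at least $d/2$ blocks. If $\chi(v)$ is uniform in $[d]$, each test has expected score $1/d$. Lemma 4.2(a) then gives $\mathbb E[N_c]\le2$ for all $c$. □

*Proof of [Theorem 1.2].* Compose Lemmas 4.1 and 4.2. For a satisfiable formula, the optimum with buffer size $k$ is at most $13r$. For an unsatisfiable one, it is at least $rd/2$, even with buffer size $\lfloor(1+\frac1{4d})k\rfloor$. So any ratio below $d/26$ decides 3SAT. The reduction takes time polynomial in $N$, $k$ and $2^{d^{O(d)}}$.

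For (a), let $d$ be the largest integer with $d^{2d}\le k$. Then $d=\Theta(\log k/\log\log k)$.

For (b), let $d=\lfloor\xi\log\log N/\log\log\log N\rfloor$ and $k=d^{2d}$. For a small enough constant $\xi>0$, the term $2^{d^{O(d)}}$ is at most $N$. The reduction is then polynomial and $n\le N^{O(1)}$, so $d=\Omega(\log\log n/\log\log\log n)$.

For (c), let $d=\lfloor1/(4\epsilon)\rfloor$ and $k=d^{2d}$. □

#### 4.4.1 Proof of Lemma 4.1

A *Label Cover* instance consists of a bipartite multigraph $(\mathcal A,\mathcal B,E)$ without isolated vertices, label sets $\Sigma_1$ for $\mathcal A$ and $\Sigma_2$ for $\mathcal B$, and a partial map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge $e$. A labeling satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to the label of $b$. The *value* is the largest fraction of edges satisfied by a labeling. Below, any condition involving an undefined $\pi_e(x)$ is false.

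**Theorem 4.6** (Moshkovitz and Raz [15]). *For every $\zeta\in(0,1/2)$, possibly depending on $N$, a 3SAT formula of size $N$ can be reduced in time $N^{O(1)}2^{(1/\zeta)^{O(1)}}$ to a Label Cover instance with $\log|\Sigma_1|\le(1/\zeta)^{O(1)}$ and $|\Sigma_2|\le(1/\zeta)^{O(1)}$. The value is $1$ if the formula is satisfiable and at most $\zeta$ otherwise.*

We take $\zeta=d^{-4}/3$ and first bound the degrees by a standard use of expanders.

**Claim 4.7.** *We may assume that all degrees are at most $2^{d^{O(1)}}$, with value at most $d^{-4}$ in the unsatisfiable case.*

*Proof.* Let $S=\max\{|\Sigma_1|,|\Sigma_2|\}$. Apply Theorem A.2 with $\sigma=\zeta/S$, which gives degree $D=2^{d^{O(1)}}$. For each $a\in\mathcal A$, take such an expander on the set of edges at $a$, with normalized adjacency matrix $H$. Replace $a$ by one copy $a_e$ for each edge $e$ at $a$. Give $a_e$ exactly $DH_{e,e'}$ copies of each edge $e'$. Every old edge gets $D$ copies, and value $1$ is preserved.

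Fix a labeling of $\mathcal B$. Let $\phi_x$ be the indicator vector of the edges at $a$ that are satisfied when $a$ has label $x$, and let $\bar\phi_x$ be its mean. The fraction of satisfied edges at the copies of $a$ is at most

$$\mathbb E_e\max_x(H\phi_x)(e)\le\max_x\bar\phi_x+\sum_x\big(\mathbb E_e[((H\phi_x)(e)-\bar\phi_x)^2]\big)^{1/2}\le\max_x\bar\phi_x+S\sigma.$$

So the value grows by at most $\zeta$. Now do the same on the other side. The degrees become at most $D^2$, and the value in the unsatisfiable case is at most $3\zeta$. □

The next lemma extracts a short list of labels from an arbitrary assignment to the functions $\Sigma\to[d]$.

**Lemma 4.8.** *Let $\Sigma$ be finite and $\ell:[d]^\Sigma\to[d]$. There are $i\in[d]$, a set $\Lambda\subseteq\Sigma$ with $|\Lambda|\le d^2$, and a distribution $\nu$ on $\ell^{-1}(i)$ such that*

$$\Pr_{f\sim\nu}[f(y)=i]\le5/d\qquad\text{for all }y\in\Sigma\setminus\Lambda.$$

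*Proof.* Suppose not. We define measures $\mu_1,\dots,\mu_d$ on $\Sigma$ in order, each of total mass at most $1$. Let $\Lambda_i$ be the set of $y$ with $\mu_j(y)>1/d$ for some $j<i$. Then $|\Lambda_i|\le d^2$.

If $\ell^{-1}(i)$ is empty, let $\mu_i=0$. Otherwise, for every distribution on $\ell^{-1}(i)$ some $y\notin\Lambda_i$ violates the displayed bound. By the minimax theorem, there is a distribution $\mu_i$ on $\Sigma\setminus\Lambda_i$ with

$$\mu_i(f^{-1}(i))>5/d\qquad\text{for all }f\in\ell^{-1}(i).\tag{4.1}$$

By construction, each $y$ has $\mu_i(y)>1/d$ for at most one $i$.

We now build a function $f$, one argument at a time. The *load* of $i$ is the $\mu_i$-mass of the arguments mapped to $i$ so far. Call $i$ *open* if its load is at most $4/d$. Map the next argument $y$ to an open $i$ that minimizes $\mu_i(y)$.

While at least $d/2$ values are open, this step adds at most $\frac2d\sum_j\mu_j(y)$ to the total load. The total load thus stays at most $2$, so fewer than $d/2$ values have load above $4/d$. By induction, at least $d/2$ values are always open.

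In particular, at least two values are open, so each step adds at most $1/d$. Every final load is therefore at most $5/d$. This contradicts (4.1) for $i=\ell(f)$. □

*Proof of [Lemma 4.1].* Let $V=\mathcal B\times[d]^{\Sigma_2}$ and $r=d\lceil\log(2|\Sigma_1|)\rceil$. Consider every choice of

- a vertex $a\in\mathcal A$ and a value $i\in[d]$;
- edges $e_1,\dots,e_r$ at $a$, with repetition allowed, where $e_h=(a,b_h)$;
- functions $f_1,\dots,f_r:\Sigma_2\to[d]$.

Include the test $(i;(b_1,f_1),\dots,(b_r,f_r))$ if

$$|\{h:f_h(\pi_{e_h}(x))=i\}|\le12r/d\qquad\text{for every }x\in\Sigma_1.\tag{4.2}$$

For each $a$ there are $2^{d^{O(1)}}$ choices. A variable $(b,f)$ occurs only in tests arising from neighbors of $b$. The bounds on $r$, $\Delta$ and the running time follow.

For (a), take a labeling that satisfies all edges, and let $y_b$ be the label of $b$. Set $\chi(b,f)=f(y_b)$. Applying (4.2) to the label of $a$ bounds the score of every test by $12r/d$.

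For (b), let $\ell:V\to[d]$ be any assignment. Apply Lemma 4.8 to each $\ell(b,\cdot)$ to obtain $i_b$, $\Lambda_b$ and $\nu_b$. Say that an edge $e=(a,b)$ *lists* $x$ if $\pi_e(x)\in\Lambda_b$.

There is a vertex $a$ at which every label is listed by at most a $1/d^2$ fraction of the edges. Otherwise, give each $a$ a label that is listed more often, and give each $b$ a uniform label from $\Lambda_b$ if this set is nonempty. In expectation this satisfies more than a $d^{-4}$ fraction of the edges, contradicting Claim 4.7.

Fix such an $a$. Choose $i$ so that at least a $1/d$ fraction of the edges $(a,b)$ have $i_b=i$. Independently for each $h\in[r]$, pick $e_h=(a,b_h)$ uniformly among these edges, and pick $f_h\sim\nu_{b_h}$. Then $\ell(b_h,f_h)=i$ for all $h$.

For fixed $x$, the edge $e_h$ lists $x$ with probability at most $1/d$. Hence

$$\Pr[f_h(\pi_{e_h}(x))=i]\le\frac1d+\frac5d=\frac6d.$$

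By Theorem A.1 and a union bound, (4.2) fails with probability at most $|\Sigma_1|e^{-2r/d}<1$. So some outcome is a test, and $\ell$ scores $r$ on it. □

## A Concentration and Expanders

Both statements are standard; see [3]. The second follows by taking powers of explicit constant-degree expanders.

**Theorem A.1.** *If $X$ is a sum of independent $\{0,1\}$-valued random variables and $\mathbb E[X]\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$.*

**Theorem A.2.** *For every $\sigma\in(0,1/2)$ there is an integer $D\le(1/\sigma)^{O(1)}$ with the following property. For every $h\ge1$, one can construct in time polynomial in $h$ and $D$ a $D$-regular multigraph on $h$ vertices, with loops allowed, whose normalized adjacency matrix has operator norm at most $\sigma$ on the vectors of mean zero.*
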